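\documentclass[aps,pre,amsmath,amsfonts,floatfix,nofootinbib]{revtex4}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ro}{R^{\circ}}
\newcommand{\Go}{G^{\circ}}
\newcommand{\hf}{\hat f}

\begin{document}

\title{Critical slowing down along the convex jamming line of the perceptron\\ and around its isostatic end point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent slows down at a jamming transition, but the exponents of this slowing down are known mainly from simulations and from scaling arguments that disagree with each other.
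We obtain them rigorously along the convex jamming line of the spherical perceptron, for Gaussian patterns, a harmonic potential and a random initial condition.
Let $w\ge0$ be the margin and $\eps\ge 0$ the distance to jamming.
In the thermodynamic limit, when the energy is $e$, the relaxation rate is of order $A^{4/3}+wA$, where $A=\sqrt{2e}+\eps$.
For small $A$ the contact deficit $\delta z$ is of order $A^{1/3}+w$.
The upper and lower bounds match up to constants, uniformly in time and for bounded $w$.
The relaxation time thus crosses over from $(w\eps)^{-1}$ at hypostatic jamming to $\eps^{-4/3}\asymp\delta z^{-4}$ at the isostatic point $w=0$.
The rate has the same order when the long-time limit is taken before the thermodynamic one, and it is then an eigenvalue of the final Hessian.
For small negative $w$, where the model is non-convex, we prove that gradient descent jams at a distance of exact order $|w|^3$ below the replica symmetric threshold.
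The critical exponents of that non-convex transition are not determined here.
The proofs rest on two exact identities and a Harnack inequality for the dynamical mean-field equations.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec-intro}

A system of soft repulsive particles that descends its energy landscape removes all its overlaps at low density, and fails to do so at high density.
The two regimes are separated by the jamming transition, whose counterpart in learning is the capacity of a network.
The static mean-field theory of this transition is well developed~\cite{FP16,FPSUZ17}, and parts of it have recently been proved~\cite{PZ26,OAI26}.
The transition is also a dynamical critical point, at which the relaxation time $\tau$ diverges.
In simulations $\tau$ is set by an isolated eigenvalue of the Hessian, and it diverges like the viscosity of a suspension~\cite{IKBSH20,HI20}.

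Much less is understood about this dynamical side. One would like to know:
{\it (i)}~how $\tau$ depends on the distance to jamming, and how the energy decays at the transition;
{\it (ii)}~how $\tau$ depends on the contact deficit $\delta z$, the number of contacts that are missing to reach isostaticity;
{\it (iii)}~at which density the dynamics jams when the landscape is not convex.
On the second question, scaling arguments give $\tau\sim\delta z^{-\beta}$ with two different values, $\beta=(3+\theta)/(1+\theta)$~\cite{LDW12,HI20} and $\beta=(4+2\theta)/(1+\theta)$~\cite{DDLW15,Ik20}.
Here $\theta$ is the exponent of the distribution of small forces.

The natural model for these questions is the spherical random perceptron, with $N$ variables, $\alpha N$ constraints and a margin $w$.
For $w\ge0$ it is convex, and it jams on Gardner's line $\alpha_0(w)$~\cite{Ga88,ST03}.
Jamming is hypostatic for $w>0$, and it becomes isostatic at Cover's point $w=0$, $\alpha=2$~\cite{Co65,FPSUZ17}.
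For $w<0$ the model is non-convex, and $\alpha_0(w)$ is only the replica symmetric estimate of the threshold.
Agoritsas, Biroli, Urbani and Zamponi~\cite{ABUZ18} derived the dynamical mean-field equations (DMFE) of the model, and proposed using them to study the critical dynamics at jamming.
Such equations have since been proved on finite time intervals~\cite{CCM21,GTMKZ24}.
The rigorous long-time analyses that we know in the literature rely on a stable fixed point or on fast mixing~\cite{CCM21,FMWW26}, and neither is available at jamming.

Two works are closest to ours.
Hwang and Ikeda~\cite{HI20} found the isolated eigenvalue numerically, in both the convex and the non-convex perceptron.
Manacorda and Zamponi~\cite{MZ22} analysed the DMFE in the unjammed phase, assuming a fast decay of the memory kernel.
They obtained the bulk of the spectrum in terms of the final contact number.
As they point out, their calculation gives neither this number, nor the isolated eigenvalue, nor the position of the transition.

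In this work we determine the critical behaviour of the DMFE, up to constant factors, without any assumption on their solution.
We consider gradient descent with the harmonic potential, from a random initial condition.
Let $e(t)$ be the energy per variable, $\lambda=-\dot e/2e$ the relaxation rate, and $\eps=1-\sqrt{\alpha/\alpha_0(w)}$.
For bounded $w\geq0$ and $0\le\eps\le1/2$ we prove that
\beq
 \lambda\asymp A^{4/3}+wA\ ,\qquad \delta z\asymp A^{1/3}+w\ ,\qquad\text{where}\quad A=\sqrt{2e(t)}+\eps\ .
 \label{eq-main}
\eeq
The first relation holds at all times, and the second as soon as $A$ is small.
Both extend to the jammed and to the non-convex side, as long as $A^{1/3}+\max(w,0)$ dominates the negative parts of $w$ and $\eps$ (Theorem~\ref{thm-main}).

This answers questions {\it (i)} and {\it (ii)} along the convex line, including the crossover between its two universality classes.
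At $w=0$ one has $\theta=0$ and we find $\tau\asymp\delta z^{-4}$, which agrees with the second of the two formulas above and not with the first.
We also answer question {\it (iii)} for small negative $w$: gradient descent reaches zero energy if $\eps\ge C|w|^3$, and it does not if $\eps\le c|w|^3$ (Theorem~\ref{thm-nonconvex}).
We do not reach the critical point that lies between these two bounds, which is expected to be in the class of hard spheres.

The model is defined in Sec.~\ref{sec-model}.
We derive Eq.~\eqref{eq-main} in Sec.~\ref{sec-derivation}, whose results are collected in Secs.~\ref{sec-summary} and~\ref{sec-exponents}.
Sec.~\ref{sec-nonconvex} treats the non-convex side.
In Sec.~\ref{sec-finiteN} we return to finite $N$ and relate the rate to the Hessian (Theorem~\ref{thm-finiteN}).
Open problems are discussed in Sec.~\ref{sec-conclusion}.

\section{The harmonic perceptron and its gradient descent dynamics}
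\label{sec-model}

Let $F$ be an $M\times N$ matrix of independent centred Gaussian entries of variance $1/N$, with $M/N\to\alpha$.
For vectors of either size we write $\ip{u}{u'}=u\cdot u'/N$ and $\|u\|^2=\ip uu$, and we set $u_\pm=\max(\pm u,0)$.
A configuration is a vector $X\in\mathbb R^N$ with $\|X\|=1$.
Its gaps are $h=r-w$ with $r=FX$, its forces are $f=h_-$, and its energy per variable is $e=\|f\|^2/2$.
The dynamics is
\beq
 \dot X=F^{\top}f-\nu X\ ,\qquad \nu=\ip fr\ ,
 \label{eq-flow}
\eeq
with $X(0)$ uniform on the sphere and independent of $F$. We follow the observables
\beq
\begin{gathered}
 a=\|f\|=\sqrt{2e}\ ,\qquad \hf=f/a\ ,\qquad m=\ip{\hf}{1}\ ,\qquad z=\ip{\ind_{h<0}}{1}\ ,\\
 v=\dot X/a\ ,\qquad \lambda=\|v\|^2\ ,\qquad d(s,t)=\|X(t)-X(s)\|\ ,\qquad \Omega(t)=\exp\int_0^t\nu(u)\,\de u\ .
\end{gathered}
\label{eq-obs}
\eeq
Thus $z$ is the number of contacts per variable, and $\delta z=1-z$. The definitions give
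\beq
 \nu=a(wm-a)\ ,\qquad F^\top\hf=v+(wm-a)X\ ,\qquad \ip vX=0\ .
 \label{eq-decomp}
\eeq
In particular $\lambda\le\|F\|_{\rm op}^2$, which tends to $(1+\sqrt\alpha)^2$.
The following facts hold for every $F$.
The second is a version of the classical monotonicity of the Rayleigh quotient along a linear gradient flow.

\begin{lemma}
\label{lem-det}
One has $\dot a=-\lambda a$, and $\Omega^2\lambda$ is non-increasing. For $s\le t$ and $d=d(s,t)$,
\beq
 d\le\int_s^t a\sqrt\lambda\,\de u\ ,\qquad a(s)-a(t)\le\sqrt{\lambda(s)}\,d+\tfrac12[a(s)-wm(s)]\,d^2\ .
 \label{eq-convex}
\eeq
\end{lemma}

\begin{proof}
Let $D={\rm diag}(\ind_{h<0})$, so that $\dot f=-DF\dot X$ at almost every time.
Then $\dot a=-a\ip{\hf}{DFv}=-a\lambda$.
Differentiating Eq.~\eqref{eq-flow} gives $\partial_t\|\dot X\|^2=-2\|DF\dot X\|^2-2\nu\|\dot X\|^2$, that is,
\beq
 \dot\lambda=-2\|DFv-\lambda\hf\|^2-2\nu\lambda\ .
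 \label{eq-lambdadot}
\eeq
This proves the monotonicity. The first inequality in Eq.~\eqref{eq-convex} bounds a distance by a path length.
For the second, $f(t)\ge w-r(t)$ implies $a(t)\ge a(s)-\ip{F^\top\hf(s)}{X(t)-X(s)}$.
One then inserts Eq.~\eqref{eq-decomp} and $\ip{X(s)}{X(t)-X(s)}=-d^2/2$.
\end{proof}

Let $g$ be a standard Gaussian variable. We define
\beq
 \alpha_0(w)=\frac1{\EE(w-g)_+^2}\ ,\qquad \rho=\sqrt{\frac{\alpha}{\alpha_0(w)}}\ ,\qquad \eps=1-\rho\ ,\qquad \sigma=w_-+\eps_-\ ,\qquad z_0=\alpha\,\PP(g<w)\ .
\eeq
The parameter $\sigma$ vanishes in the convex unjammed phase and on its jamming line.

\emph{Throughout the paper we fix an arbitrary $w_0>0$, and we assume $|w|\le w_0$ and $|\eps|\le1/2$.}
Unless stated otherwise, the positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $w_0$.
A Gaussian integration by parts gives $1-z_0=1-\rho^2+\alpha w\,\EE(w-g)_+$, hence
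\beq
 cw_+-C\sigma\le 1-z_0\le C(w_++\eps_+)-cw_-\ .
 \label{eq-z0}
\eeq

\section{Derivation of the scaling law through the effective process}
\label{sec-derivation}

In this section and the next, the limit $N\to\infty$ is taken first. The argument has four steps.
\begin{enumerate}
\item The memory kernel of the DMFE is non-negative. This gives comparison principles for the response function (Secs.~\ref{sec-process} and~\ref{sec-response}).
\item Two identities compare the gap and the force with truncated Gaussian variables. They bound the rate from below (Sec.~\ref{sec-identities}).
\item A constraint that was pushed at time $s$ keeps part of this push at time $t$, provided the response between $s$ and $t$ is large enough. This keeps contacts open and prevents $A$ from being too small (Sec.~\ref{sec-memory}).
\item The response is indeed large enough. Near isostaticity this follows from the spherical constraint, and away from it from counting contacts. The rate is thereby bounded from above (Sec.~\ref{sec-upper}).
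\end{enumerate}

\subsection{The effective process}
\label{sec-process}

For random variables we write $\ip{U}{U'}=\alpha\EE[UU']$ and $\|U\|^2=\ip UU$, in agreement with the normalisation of $M$-dimensional vectors.
We introduce the operators
\beq
 Lu=\dot u+\nu u+\Sigma u\ ,\qquad (\Sigma u)(t)=z(t)u(t)-\int_0^tM_R(t,s)u(s)\,\de s\ .
\eeq
The response $R(t,s)$ is the Green function of $L$.
It vanishes for $t<s$, equals $1$ at $t=s$, and solves $LR(\cdot,s)=0$ for $t>s$.
In our setting the DMFE of Ref.~\cite{ABUZ18} read
\beq
\begin{gathered}
 L\xi=\zeta\ ,\qquad Lr=\zeta+f\ ,\qquad \xi_0=r_0=x_0\ ,\qquad h=r-w\ ,\qquad f=h_-\ ,\qquad D=\ind_{h<0}\ ,\\
 \EE\zeta_t\zeta_s=\ip{f_t}{f_s}\ ,\qquad z(t)=\alpha\EE D_t\ ,\qquad M_R(t,s)=\alpha\EE[D_tG(t,s)D_s]\ ,\qquad\nu(t)=\ip{f_t}{r_t}\ .
\end{gathered}
\label{eq-dmfe}
\eeq
Here $x_0$ is a standard Gaussian variable, $\zeta$ is an independent centred Gaussian process, and $G$ is the random Green function of $L+D$.
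The process $\xi$ represents a coordinate of $X$, and $r$ a coordinate of $FX$.
We drive both with the \emph{same} noise, which does not change the law of either. Therefore
\beq
 \xi_t=R(t,0)x_0+\int_0^tR(t,s)\zeta_s\,\de s\ ,\qquad y_t\equiv r_t-\xi_t=\int_0^tR(t,s)f_s\,\de s\ .
 \label{eq-xiy}
\eeq
Parts (i) and (ii) of the next statement adapt known results to the kink of the force and to the spherical constraint.
Part (iii) is used only in Sec.~\ref{sec-nonconvex}.

\begin{proposition}
\label{prop-dmfe}
Eqs.~\eqref{eq-dmfe} have a solution with continuous kernels, continuous $\zeta$, $M_R\ge0$ and $\EE\xi_t^2=1$, such that:
\begin{enumerate}
\item[(i)] At fixed times, $a,m,z,\nu,\Omega,\lambda,d$ converge in probability to the corresponding quantities of the process, where $v=\dot\xi/a$, $\lambda=\EE v^2$ and $d(s,t)^2=\EE(\xi_t-\xi_s)^2$. The limits satisfy $a>0$ and Lemma~\ref{lem-det}.
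\item[(ii)] $\ip{f_t}{\zeta_t}=-\EE[\zeta_t(\Sigma\xi)(t)]$.
\item[(iii)] For every $t$ and $d\in[0,1]$ there is a coupling of two copies $(\xi,y)$, $(\xi',y')$ of $(\xi_t,y_t)$ such that $(\xi,\xi')$ is Gaussian, $\EE(\xi-\xi')^2=d^2$ and $\|y-y'\|\le d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a horizon $T$ and a small step $\eta$.
Let $\psi\ge0$ be a smooth function with $-1\le\psi'\le0$, equal to $(w-r)_+$ for $|r-w|\ge\eta$.
Consider the iteration $X_{k+1}=X_k+\eta[F^\top\psi(FX_k)-\nu_kX_k]$ with deterministic $\nu_k$.
We take $X_0$ with independent standard Gaussian entries, and $X(0)=X_0/\|X_0\|$.

We use the state evolution theorem for such iterations (Ref.~\cite{GTMKZ24}, Theorem~3.2 and Corollary~3.3; see also Ref.~\cite{CCM21}).
It concerns a fixed number of steps.
Empirical averages of pseudo-Lipschitz functions of the coordinates of $(X_k)_k$, or of $(FX_k)_k$, converge in probability to the expectations over
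\beq
 x_{k+1}=x_k+\eta\Big[\zeta_k-\nu_kx_k-\sum_{j\le k}\Sigma_{kj}x_j\Big]\ ,\qquad
 r_k=\xi_k+\sum_{j<k}\frac{\partial x_k}{\partial\zeta_j}f_j\ ,\qquad
 \Sigma_{kj}=-\alpha\EE\frac{\partial f_k}{\partial\xi_j}\ .
 \label{eq-se}
\eeq
Here $f_k=\psi(r_k)$. The sequences $\zeta$ and $\xi$ are centred Gaussian, with covariances $\ip{f_k}{f_j}$ and $\EE x_kx_j$, and $\zeta$ is independent of $x_0$.

Choose recursively $\nu_k=\ip{f_k}{r_k}$.
When $\|F\|_{\rm op}\le2+\sqrt\alpha$, the vector field of Eq.~\eqref{eq-flow} is bounded and Lipschitz on $\{\|X\|\le2\}$, uniformly in $N$.
The iteration is its Euler scheme, up to an error $O(\eta)+o_N(1)$ in the field.
By Gronwall's lemma, $\|X_k-X(k\eta)\|\le C_T\eta+o_N(1)$ for $k\eta\le T$.
The joint empirical laws of the flow at finitely many times therefore converge, with their second moments, to the $\eta\to0$ limits of those of Eq.~\eqref{eq-se}.
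Moreover $|\nu_k|+\EE\zeta_k^2\le C_T$ and $\EE(\zeta_k-\zeta_j)^2\le C_T\eta^2(k-j)^2$.

The sequence $x$ is Gaussian, so we may take $\xi=x$.
Define $L$ with a forward difference. Then $L\xi=\zeta$ and $L(r-\xi)=f$.
Differentiating the second equation with respect to $\xi$ gives $\Sigma=\alpha\EE[D-DGD]$, with $D_k=-\psi'(r_k)$ and $G=(L+D)^{-1}$.
This is the discrete form of Eqs.~\eqref{eq-dmfe}.
For small $\eta$, the coefficient $1-\eta(\nu_k+z_k+D_k)$ is at least $1-C_T\eta>0$.
Induction on $k$ then gives $M_R\ge0$ and $e^{-C_T}\le G\le R$ at causal pairs of times.
The resolvent identity gives $\Sigma R=\alpha\EE[DG]\ge0$, hence $R\le e^{C_T}$.
Since $\partial r_k/\partial x_0\ge e^{-C_T}$ at fixed $\zeta$, the $r_k$ have uniformly bounded densities.

The discrete responses are now equi-Lipschitz in both times, and the interpolated noises are tight in $C[0,T]$.
Along a subsequence, and in a Skorokhod representation, both converge uniformly.
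So does $r=\xi+R\psi(r)$, by Gronwall's lemma. Its moments are bounded, and its limit has a bounded density at each time.
Hence $D_t\to\ind_{r_t<w}$ almost surely for each $t$.
It follows that $G=R-RDG$, $z$ and $M_R$ converge boundedly to continuous limits, and Eqs.~\eqref{eq-dmfe} hold.
A diagonal argument removes $T$.

The contact number converges because $\PP(r_t=w)=0$.
The velocity $\dot X$ is Lipschitz in time uniformly in $N$, so $\|\dot X\|$ is a uniform limit of difference quotients of $d$, and it converges too.
Also $a(t)\ge a(0)e^{-Ct}$. This proves (i).
Part (ii) is Gaussian integration by parts in Eq.~\eqref{eq-se}, followed by the limit $\eta\to0$.

For (iii), take $b\in[0,1]$. We build two copies of the discrete process, with jointly Gaussian inputs satisfying
\[
 \EE x_0x_0'=b\ ,\qquad \EE\zeta_k\zeta_j'=b\ip{f_k}{f_j'}\ ,
\]
and with the initial values independent of the noises.
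This can be done recursively, because $f_k$ depends only on $x_0,\zeta_0,\dots,\zeta_{k-1}$, and the prescribed covariance is a convex combination of a Gram matrix and its block diagonal part.
Let $R_k$ be the response to $x_0$. Then
\[
 \EE\xi_k^2=R_k^2+\|y_k\|^2\ ,\qquad \EE\xi_k\xi_k'=b\,[R_k^2+\ip{y_k}{y_k'}]\ .
\]
Since $y_k,y_k'\ge0$, we get $\|y_k-y_k'\|^2\le\EE(\xi_k-\xi_k')^2$.
The correlation of $\xi_k$ and $\xi_k'$ is continuous in $b$, and it goes from $0$ to $1$.
We choose $b$ so that it equals $1-d^2/2$, and we take a limit in law as $\eta\to0$.
\end{proof}

\subsection{Comparison principles for the response function}
\label{sec-response}

The Lagrange multiplier can be removed by setting $\Ro(t,s)=R(t,s)\Omega(t)/\Omega(s)$, and likewise for $G$ and $M_R$.
Then $\Ro$ and $\Go$ are the Green functions of $L^\circ=\partial_t+\Sigma^\circ$ and of $L^\circ+D$, where $\Sigma^\circ=\alpha\EE[D-D\Go D]$.

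\begin{lemma}
\label{lem-response}
Let $0\le s<t$.
\begin{enumerate}
\item[(a)] $\Ro(t,s)$ lies in $(0,1]$, is non-increasing in $t$ and is non-decreasing in $s$. Moreover $\Ro(t,0)\ge e^{-\alpha s}\Ro(t,s)$.
\item[(b)] $\Ro(t,s)\ge1-\alpha\PP(f_u>0\text{ for some }u\in[s,t])$.
\item[(c)] $\Ro(t,s)\le\max_{[s,t]}(1-z)_++(t-s)^{-1/2}$.
\item[(d)] {\rm (Harnack inequality.)} Let $u\le s<s'\le t$ and $J(t')=\int_s^{s'}\Ro(t',u')\,\de u'$. Then
\[
 \Ro(t,u)\ge\frac{J(t)}{\max_{[s,s']}J}\,\Ro(s',u)\ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $M_R\ge0$, a solution of $L^\circ U=0$ with a non-negative past stays non-negative.
For the same reason $0<G_1\le\Go\le\Ro$, where $G_1$ is the Green function of $L^\circ+1$.
We insert the resolvent identities $\Ro-\Go=\Go D\Ro=\Ro D\Go$ into $\partial_t\Ro=-\Sigma^\circ\Ro$ and $\partial_s\Ro=\Ro\Sigma^\circ$. This gives
\beq
 \partial_t\Ro(t,s)=-\alpha\EE[D_t\Go(t,s)]\ ,\qquad \partial_s\Ro(t,s)=\alpha\EE[\Go(t,s)D_s]\ .
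\eeq
Part (a) follows, and so does
\beq
 1-\Ro(t,s)=\alpha\EE\int_s^t\Go(t,u)D_u\,\de u\ .
 \label{eq-count}
\eeq
By the resolvent identity and (a),
\[
 \Ro(t,s)\ge\int_s^t\Go(t,u)D_u\Ro(u,s)\,\de u\ge\Ro(t,s)\int_s^t\Go(t,u)D_u\,\de u\ .
\]
The integral in Eq.~\eqref{eq-count} is thus at most $1$. It vanishes if there is no contact during $[s,t]$, which proves (b).

For (c), let $\delta=\max_{[s,t]}(1-z)_+$ and $Q(u)=\int_s^u\Ro(u,u')\,\de u'$.
Let $Q_*=Q(t_*)$ be the maximum of $Q$ on $[s,t]$.
Integrating $\Ro=G_1+G_1\Ro$ gives
\[
 Q_*=\int_s^{t_*}G_1(t_*,u)[1+Q(u)]\,\de u\le(1+Q_*)\int_s^{t_*}G_1(t_*,u)\,\de u\ .
\]
By Eq.~\eqref{eq-count} and $\Go\ge G_1$, we obtain $1-\Ro(t_*,s)\ge(1-\delta)Q_*/(1+Q_*)$.
Since $Q_*\ge(t-s)\Ro(t,s)$,
\[
 \Ro(t,s)\le\Ro(t_*,s)\le\delta+\frac1{(t-s)\Ro(t,s)}\ ,
\]
and (c) follows.

For (d), consider $U(t')=\Ro(t',u)-\Ro(s',u)J(t')/\max_{[s,s']}J$.
It is non-negative for $t'\le s$, where $J$ vanishes, and on $[s,s']$ by (a).
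It solves $L^\circ U=0$ for $t'>s'$. Hence $U(t)\ge0$.
\end{proof}

In particular $y_t\ge0$, so that
\beq
 f_t>0\quad\Longrightarrow\quad\xi_t<w\ .
 \label{eq-support}
\eeq

\subsection{Two exact identities and the lower bound on the rate}
\label{sec-identities}

Set $A(t)=a(t)+\eps$. This function is non-increasing, and $A(0)=1$ because $a(0)=\rho$.
We now work at a fixed time $t$.
The normalised noise $\gamma=\zeta/a$ is a standard Gaussian variable, and we define an angle $\phi$ by $\cos\phi=\EE\xi\gamma$.
Since $\zeta$ and $f$ have the same covariance, Eq.~\eqref{eq-xiy} gives
\beq
 1=R(t,0)^2+\|y\|^2\ ,\qquad\cos\phi=\ip{y}{\hf}\ge0\ .
 \label{eq-iso}
\eeq
We measure how far the gap and the force are from truncated Gaussians by the non-negative quantities
\beq
 \Delta=\|h_+-(\xi-w)_+\|^2+2\ip{h_+}{(w-\xi)_+}\ ,\qquad
 \Delta^*=\frac\rho2\Big\|\hf-\frac{(w-\gamma)_+}{\rho}\Big\|^2+\ip{\hf}{(\gamma-w)_+}\ .
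\eeq

The definitions give $y+f=h_+-(\xi-w)$, hence $\|y+f\|^2=\rho^2+\Delta$.
By Eq.~\eqref{eq-iso}, the same quantity equals $1-R(t,0)^2+a^2+2a\cos\phi$. This is our first identity:
\beq
 \Delta+R(t,0)^2+2a(1-\cos\phi)=(1+a+\rho)\,A\ .
 \label{eq-primal}
\eeq
It shows that $A>0$. We shall also use $\eps_+\le A\le1$ and $a\le A+\sigma$.

Expanding the square gives $\Delta^*=\rho-wm+\ip{\hf}{\gamma}$.
Proposition~\ref{prop-dmfe}(ii) and $-\Sigma\xi=\dot\xi+\nu\xi-\zeta$ give $\ip{\hf}{\gamma}=\EE\gamma v+(wm-a)\cos\phi-1$.
Together they yield the second identity,
\beq
 \Delta^*+A\cos\phi+(\eps+wm)(1-\cos\phi)=\EE\gamma v\le\sqrt\lambda\,\sin\phi\ ,
 \label{eq-dual}
\eeq
where the inequality holds because $\EE\xi v=0$.

We need one fact about Gaussian pairs, which can be read off their density.
\begin{itemize}
\item[(G)] Let $g,g'$ be jointly Gaussian standard variables with $\EE(g-g')^2=d^2\in(0,2]$, and let $p\asymp d$.
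On any fixed bounded set, the density of $\big((g-w)/p,(g'-w)/p\big)$ is of order $p$.
\end{itemize}
Finally, we call a time $t$ \emph{admissible} if
\beq
 A(t)^{1/3}+w_+\ge K\sigma\ .
 \label{eq-adm}
\eeq
Every time before an admissible time is admissible, and all times are admissible when $\sigma=0$.
The constant $K$ is large and will be increased finitely many times.
The implied constants in this section do not deteriorate when $K$ increases.

\begin{lemma}
\label{lem-loj}
At all times,
\beq
 \phi^3+\Delta^*+A\lesssim\lambda^{3/4}+\sigma^3\ ,\qquad z\le z_0\ ,\qquad 1-z\lesssim\lambda^{1/4}+\sigma+w_+\ .
 \label{eq-static}
\eeq
At admissible times one has the \L ojasiewicz-type inequality $\lambda\gtrsim A^{4/3}+w_+A$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq-support}, $\hf$ vanishes on $\{\xi\ge w\}$.
With (G) this gives $\Delta^*\gtrsim\|(w-\gamma)_+\ind_{\xi\ge w}\|^2\gtrsim\phi^3$.
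If $\phi\ge\pi/3$ then $A\le1\lesssim\Delta^*$, and otherwise $A\le2A\cos\phi$.
Since $\eps+wm\ge-C\sigma$, Eq.~\eqref{eq-dual} yields
\[
 \Delta^*+A\lesssim\sqrt\lambda\,(\Delta^*)^{1/3}+\sigma(\Delta^*)^{2/3}\ .
\]
Young's inequality gives the first bound in Eq.~\eqref{eq-static}. The second is Eq.~\eqref{eq-support}.
For the third, the event $\mathcal E=\{\gamma<w,\ f=0\}$ satisfies $\alpha\PP(\mathcal E)\ge z_0-z$.
As $\gamma$ has a bounded density, $\Delta^*\gtrsim\|(w-\gamma)\ind_{\mathcal E}\|^2\gtrsim\PP(\mathcal E)^3$.
We conclude with Eq.~\eqref{eq-z0} and $\eps_+\le A^{1/3}$.

Now let the time be admissible.
If $A^{1/3}\ge w_+$, then $A\ge(K\sigma/2)^3$, and Eq.~\eqref{eq-static} gives $\lambda\gtrsim A^{4/3}\ge w_+A$.
Otherwise $w>A^{1/3}$ and $\sigma\le2w/K$, and it suffices to prove $\lambda\gtrsim wA$.
We have $m\ge\alpha\EE(w-g)_+/\rho-C\sqrt{\Delta^*}$.
So there is $c_0>0$ such that $\Delta^*\le c_0$ implies $m\ge c$ and $\phi\le\pi/3$.
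If $\Delta^*>c_0$, then $\lambda\gtrsim1$ by Eq.~\eqref{eq-static}.
If $\Delta^*\le c_0$, then $\eps+wm\gtrsim w$, and Eq.~\eqref{eq-dual} gives $A/2\le\sqrt\lambda\,\phi-cw\phi^2\le\lambda/(4cw)$.
\end{proof}

We record two consequences.
First, $a\,\de u=-\de A/\lambda$ and $|\nu|\lesssim a(w_++\sigma+A)$. For admissible times $s\le t$, it follows that
\beq
 \int_0^sa\,\de u\lesssim A(s)^{-1/3}\ ,\qquad
 \int_s^ta\sqrt\lambda\,\de u\lesssim A(s)^{1/3}\ ,\qquad
 \int_0^s|\nu|\,\de u\lesssim1+\frac{w_+}{A(s)^{1/3}}\ .
 \label{eq-integrals}
\eeq
Second, let $s$ be admissible, let $\lambda(s)^{1/4}+w_+\lesssim q$, and set $s'=s+q^{-2}$.
Then $A(s)^{1/3}$, $\sigma$ and $a(s)$ are all $\lesssim q$, so $|\nu|\lesssim q^2$ on $[s,s']$.
Lemma~\ref{lem-det}, Eq.~\eqref{eq-static} and Lemma~\ref{lem-response}(c) now give, for $u\in[s,s']$,
\beq
 \Omega(u)\asymp\Omega(s)\ ,\qquad\lambda(u)\lesssim q^4\ ,\qquad\Ro(s',s)\lesssim q\ ,\qquad\int_s^u\Ro(u,u')\,\de u'\lesssim q^{-1}\ .
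 \label{eq-window}
\eeq
The time $s'$ need not be admissible.

\subsection{Memory of past contacts}
\label{sec-memory}

By Eq.~\eqref{eq-primal}, a small $A$ forces $y_t$ to be close to $(w-\xi_t)_+$.
On the other hand, the Harnack inequality makes $y_t$ retain a fraction of its earlier values.
The conflict between these two facts gives a lower bound on $A$.

\begin{lemma}
\label{lem-memory}
For every $B\ge1$ there are $c_B,p_0,K_B>0$ such that the following holds when $K\ge K_B$.
Let $s<t$ be admissible, set $p=A(s)^{1/3}$, and assume
\beq
 \lambda(s)\le Bp^4\ ,\qquad w_+\le Bp\ ,\qquad A(s)-A(t)\ge p^3/B\ ,\qquad\Ro(t,s)\ge p/B\ .
 \label{eq-hyp}
\eeq
Then $A(t)\ge c_B\,p^3/\Omega(t)^2$. If moreover $p\le p_0$ and $\Omega(t)\le B$, then $z_0-z(t)\ge c_B\,p$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on $B$.
Suppose first that $p\le p_0$, and let $\vartheta=a(s)/p$.
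Then $\vartheta\le p_0^2+(1+B)/K$, so $\vartheta$ can be made as small as we wish without affecting the other constants.
Let $s'=s+p^{-2}$. Eq.~\eqref{eq-window} holds with $q=p$, and together with Eq.~\eqref{eq-integrals} it gives $\Omega\asymp1$ on $[0,s']$.

\emph{Step 1: the system moves by a distance of order $p$.}
We have $A(s)-A(s')=\int_s^{s'}a\lambda\,\de u\lesssim\vartheta p^3$.
For small $\vartheta$ this implies $s'<t$ and $A(s')-A(t)\ge p^3/(2B)$.
By Eq.~\eqref{eq-integrals}, $d(s',t)\lesssim p$.
Since $|a-wm|\lesssim p$ at time $s'$, Eq.~\eqref{eq-convex} then gives $p^3\lesssim p^2d(s',t)$.
Hence $d(s',t)\asymp p$, and $d(s',t)\le1$ if $p_0$ is small.

\emph{Step 2: the earlier push is retained.}
In Lemma~\ref{lem-response}(d) we have $J(t)\ge p^{-2}\Ro(t,s)\gtrsim1/p$, while $\max_{[s,s']}J\lesssim1/p$ by Eq.~\eqref{eq-window}.
So $\Ro(t,u)\gtrsim\Ro(s',u)$ for all $u\le s$. Using $y_{s'}\ge w-\xi_{s'}-f_{s'}$, we obtain
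\beq
 \Omega(t)y_t\ge c_1\int_0^sR(s',u)f_u\,\de u\ge c_1(w-\xi_{s'}-V)\ ,\qquad V=f_{s'}+\int_s^{s'}R(s',u)f_u\,\de u\ .
 \label{eq-push}
\eeq

\emph{Step 3: the error $V$ is small.}
Let $\mathcal E=\{p\le w-\xi_{s'}\le2p\}$, and take $u\in[s,s']$.
By Eq.~\eqref{eq-static}, $\Delta^*(u)\lesssim p^3$ and $\phi(u)\lesssim p$. Also $d(u,s')\lesssim p$, so that $\EE(\gamma_u-\xi_{s'})^2\lesssim p^2$.
Conditionally on $\xi_{s'}$, the Gaussian variable $w-\gamma_u$ thus has second moment $O(p^2)$ on $\mathcal E$.
Since $\PP(\mathcal E)\lesssim p$,
\[
 \|\hf_u\ind_{\mathcal E}\|\lesssim\sqrt{\Delta^*(u)}+\|(w-\gamma_u)\ind_{\mathcal E}\|\lesssim p^{3/2}\ .
\]
With $a(u)\le\vartheta p$ and Eq.~\eqref{eq-window}, this gives $\|V\ind_{\mathcal E}\|\lesssim\vartheta p^{3/2}$.
By Chebyshev's inequality and Eq.~\eqref{eq-push},
\beq
 y_t\ge\frac{c_1p}{2\Omega(t)}\qquad\text{on $\mathcal E$, outside an event of probability $O(\vartheta^2p)$.}
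 \label{eq-ylarge}
\eeq

\emph{Step 4: conclusion.}
By Step~1 and (G), each of the events
\[
 \mathcal E_1=\mathcal E\cap\{0\le\xi_t-w\le p\}\ ,\qquad\mathcal E_2=\mathcal E\cap\{0<w-\xi_t<c_1p/(2B)\}
\]
has probability $\gtrsim p$. For small $\vartheta$, the inequality~\eqref{eq-ylarge} holds on at least half of each.
On $\mathcal E_1$ we have $(h_t)_+-(\xi_t-w)_+=y_t$. So Eq.~\eqref{eq-primal} gives $A(t)\gtrsim\Delta(t)\gtrsim p^3/\Omega(t)^2$.
If $\Omega(t)\le B$, then $h_t>0$ on the good part of $\mathcal E_2$.
By Eq.~\eqref{eq-support}, $z_0-z(t)=\alpha\PP(\xi_t<w,\ h_t\ge0)\gtrsim p$.

This fixes $p_0$. Suppose now that $p>p_0$.
On $[0,s]$ we have $a\ge a(s)-a(t)\ge p^3/B$ and $\lambda\gtrsim p^4$.
Hence $-\dot a\gtrsim1$ there, and $s\lesssim1$.
Lemma~\ref{lem-response}(a) gives $\Ro(t,0)\gtrsim1$, and Eq.~\eqref{eq-primal} gives $A(t)\gtrsim R(t,0)^2\gtrsim\Omega(t)^{-2}$.
\end{proof}

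\subsection{The upper bound on the rate: isostatic and hypostatic regimes}
\label{sec-upper}

It remains to find, for an admissible $t$, a time $s$ that satisfies Eq.~\eqref{eq-hyp}.
We first fix the boundary between the two regimes.
Since $\xi_u$ and $\dot\xi_u$ are independent, Rice's formula bounds the probability that $\xi$ crosses the level $w$ during $[s,t]$ by $\int_s^t\EE|\dot\xi_u|\,\de u$.
Lemma~\ref{lem-response}(b) and Eqs.~\eqref{eq-support}, \eqref{eq-z0} and~\eqref{eq-integrals} then give
\[
 \Ro(t,s)\ge1-z_0-\alpha\int_s^ta\sqrt\lambda\,\de u\ge cw_+-C\sigma-CA(s)^{1/3}\ .
\]
We can therefore fix $\kappa\in(0,1)$, with $2\kappa w_0^3<1$, such that for large $K$
\beq
 A(s)\le2\kappa w_+^3\quad\Longrightarrow\quad\Ro(t,s)\gtrsim w\quad\text{and}\quad1-z_0\gtrsim w\ .
 \label{eq-hypo}
\eeq

\subsubsection{The isostatic regime}

Assume $A(t)\ge\kappa w_+^3$, and let $q=\lambda(t)^{1/4}\lesssim1$. We want to show that $A(t)\gtrsim q^3$.
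By Eq.~\eqref{eq-integrals}, $\Omega\asymp1$ on $[0,t]$. Lemma~\ref{lem-det} then gives
\beq
 \lambda(u)\gtrsim\lambda(u')\qquad\text{for }u\le u'\le t\ .
 \label{eq-mono}
\eeq
By Lemma~\ref{lem-loj}, $A(t)^{1/3}+w_+\lesssim q$ and $\sigma\lesssim q/K$.
Let $\vartheta$ be a small constant.
If $A(t)\ge\vartheta q$, the claim holds. This case implies $A(t)\gtrsim\vartheta A(t)^{1/3}$, so it does not occur when $A(t)$ is small.

Suppose then that $A(t)<\vartheta q$, so that $a(t)\le2\vartheta q$ for large $K$.
Let $t'=t+q^{-2}$, and define $s<t$ by $A(s)=A(t)+\vartheta q^3$, which is less than $1$ for small $\vartheta$.
By Eq.~\eqref{eq-primal}, $R(t',0)^2\lesssim\vartheta$.
The spherical constraint~\eqref{eq-iso} therefore gives the sum rule
\beq
 \frac12\le\|y_{t'}\|\le\int_0^{t'}R(t',u)a(u)\,\de u\ .
 \label{eq-sumrule}
\eeq
We apply Eq.~\eqref{eq-window} on $[t,t']$.
It shows that this interval contributes $O(\vartheta)$ to the integral, and that $R(t',u)\lesssim q$ for all $u\le t$.
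By Eq.~\eqref{eq-mono}, $\int_s^ta\,\de u\lesssim\vartheta q^3/q^4$, so $[s,t]$ also contributes $O(\vartheta)$.
For $u\le s$, Lemma~\ref{lem-response}(a) gives in addition $R(t',u)\lesssim\Ro(t,s)$.
Fixing $\vartheta$ small enough, we obtain
\beq
 \min\{q,\Ro(t,s)\}\int_0^sa\,\de u\gtrsim1\ .
 \label{eq-early}
\eeq

Let $p=A(s)^{1/3}$, so that $p\asymp q$.
Eq.~\eqref{eq-integrals} bounds the integral in Eq.~\eqref{eq-early} by $C/p$, hence $\Ro(t,s)\gtrsim p$.
By Eq.~\eqref{eq-mono} and Lemma~\ref{lem-loj}, the same integral is at most
\[
 C\int_0^\infty\frac{\de A}{\lambda(s)+A^{4/3}}\lesssim\lambda(s)^{-1/4}\ ,
\]
hence $\lambda(s)\lesssim q^4\asymp p^4$.
All the conditions~\eqref{eq-hyp} thus hold, as does $\Omega(t)\le B$, with a constant $B$ that does not depend on $K$.
Lemma~\ref{lem-memory} gives $A(t)\gtrsim q^3$, that is, $\lambda(t)\lesssim A(t)^{4/3}$.

It follows that $p\asymp A(t)^{1/3}$. If $A(t)$ is small enough, then $p\le p_0$, and the second part of Lemma~\ref{lem-memory} applies.
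With Eq.~\eqref{eq-z0} it gives, for large $K$,
\[
 1-z(t)\ge c_Bp+cw_+-C\sigma\gtrsim A(t)^{1/3}+w_+\ .
\]

\subsubsection{The hypostatic regime}

Assume $A(t)<\kappa w_+^3$, and define $s<t$ by $A(s)=2\kappa w^3$.
The time $s$ is in the isostatic regime, so $\Omega(s)\asymp1$ and $\lambda(s)\asymp w^4$.
Together with Eq.~\eqref{eq-hypo}, this gives the conditions~\eqref{eq-hyp} with $p\asymp w$.
Using Lemmas~\ref{lem-memory}, \ref{lem-loj} and~\ref{lem-det} in turn, we find
\beq
 \frac{w^3}{\Omega(t)^2}\lesssim A(t)\lesssim\frac{\lambda(t)}{w}\lesssim\frac{w^3}{\Omega(t)^2}\ .
\eeq
These quantities are therefore all of the same order. Finally, $1-z(t)\ge1-z_0\gtrsim w$ by Eq.~\eqref{eq-hypo}.

\subsection{Summary: the dynamical scaling law}
\label{sec-summary}

We recall that $a=\sqrt{2e}$, that $A=a+\eps$ with $\eps=1-\sqrt{\alpha/\alpha_0(w)}$, and that $\lambda=-\dot a/a$.

\begin{theorem}
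\label{thm-main}
For every $w_0>0$ there are $K,A_1>0$ with the following property.
Let $|w|\le w_0$ and $|\eps|\le1/2$, and consider the limit $N\to\infty$ of the dynamics~\eqref{eq-flow}.
Let $t$ be a time such that
\[
 A(t)^{1/3}+w_+\ge K(w_-+\eps_-)\ ,
\]
which is no restriction if $w\ge0$ and $\alpha\le\alpha_0(w)$. Then, with constants that depend only on $w_0$:
\begin{enumerate}
\item The relaxation rate is $\lambda(t)\asymp A(t)^{4/3}+w_+A(t)$.
\item If $A(t)\le A_1$, the contact deficit is $1-z(t)\asymp A(t)^{1/3}+w_+$.
\item The integrated Lagrange multiplier satisfies $\Omega(t)^2\asymp1+w_+^3/A(t)$.
\item For $s\le t$, the displacement is $d(s,t)\asymp[a(s)-a(t)]/\sqrt{\lambda(s)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 3, and the lower bound in item 2, were obtained in Lemma~\ref{lem-loj} and Sec.~\ref{sec-upper}.
The upper bound in item 2 follows from item 1 and Eq.~\eqref{eq-static}.

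For item 4, item 1 gives $\lambda(u)\gtrsim\lambda(s)[A(u)/A(s)]^{4/3}$ on $[s,t]$. Hence
\[
 d(s,t)\le\int_{A(t)}^{A(s)}\frac{\de A}{\sqrt\lambda}\lesssim\frac{A(s)-A(t)}{\sqrt{\lambda(s)}}\ .
\]
At time $s$ we have $a-wm\le A+C\sigma\lesssim\lambda/A$, and we have just seen that $d\lesssim A/\sqrt\lambda$.
The last term of Eq.~\eqref{eq-convex} is thus at most $C\sqrt{\lambda(s)}\,d$, which gives the lower bound.
\end{proof}

\subsection{The critical exponents}
\label{sec-exponents}

Up to a bounded factor, the DMFE have been reduced to the single equation $\dot a\asymp-a\,(A^{4/3}+w_+A)$. We now integrate it.

\begin{corollary}
\label{cor-exponents}
Let $|w|\le w_0$ and $|\eps|\le1/2$, and take the limit $N\to\infty$ first.
\begin{enumerate}
\item[(a)] {\rm Unjammed side.} If $\eps>0$ and $\eps\ge(Kw_-)^3$, then $e(t)\to0$ and $\lambda(t)\to1/\tau$, where
\beq
 \tau^{-1}\asymp\eps^{4/3}+w_+\eps\ .
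 \label{eq-tau}
\eeq
If also $\eps<A_1$, then $1-z(t)\asymp\eps^{1/3}+w_+$ for all large $t$.
\item[(b)] {\rm Jamming line.} If $\eps=0$ and $w\ge0$, then for $t\ge C$
\beq
 e(t)\asymp\min\{t^{-3/2},(wt)^{-2}\}\ ,\qquad1-z(t)\asymp t^{-1/4}+w\ .
\eeq
For $w>0$ the amplitude is exact: $t^2e(t)\to1/[8(1-z_0)^2]$.
\item[(c)] {\rm Jammed side.} Let $\eps<0$. If $w\ge K|\eps|$, then $a(t)\to|\eps|$, and $-\dot A/A\asymp w|\eps|$ for large $t$.
If $w=0$, $|\eps|\le c$ and $t\le c\,\eps^{-2}$, then $a(t)-|\eps|\asymp(1+t^{1/4}+|\eps|t)^{-3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $A\ge\eps$, all times are admissible and $a$ decays exponentially.
Then $\Omega$ has a positive limit, and $\lambda$ converges by Lemma~\ref{lem-det}. Theorem~\ref{thm-main} gives the estimates.

(b) Integrating $\dot a\asymp-a^2(a^{1/3}+w)$ from $a(0)=1$ gives $a^{4/3}+wa\asymp1/(1+t)$, which is the first claim.
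Now fix $w>0$. Since $\Delta^*\to0$, the quantity $b=wm-a$ tends to $\alpha w\EE(w-g)_+=1-z_0>0$.
Eq.~\eqref{eq-dual} gives $a\le\sqrt\lambda\sin\phi-\frac b2\sin^2\phi$, hence $\lambda\ge2ab$ for large $t$. Therefore
\[
 \partial_t\log(\Omega^2a)=-a\,(\lambda/a-2b)\le0\ .
\]
Both $\Omega^2a$ and $\Omega^2\lambda$ are eventually non-increasing, and by Theorem~\ref{thm-main} they are bounded away from zero.
So they have positive limits, and $\lambda/a$ converges.
Since $\int^\infty a\,\de t=\infty$, the last display forces $\lambda/a-2b\to0$.
Thus $\partial_t(1/a)=\lambda/a\to2(1-z_0)$.

(c) In the first case all times are admissible, and $-\dot A/A\asymp(A+|\eps|)(A^{1/3}+w)$.
In the second case, $u=A^{-1/3}$ starts from $1$ and obeys $\dot u\asymp u^{-3}+|\eps|$ as long as $u\le1/(K|\eps|)$.
Hence $u\asymp1+t^{1/4}+|\eps|t$ on that interval, which contains $[0,c\,\eps^{-2}]$ for small $c$.
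\end{proof}

At the isostatic point, part (a) reads
\beq
 \tau\asymp(2-\alpha)^{-4/3}\ ,\qquad\delta z\asymp(2-\alpha)^{1/3}\ ,\qquad\tau\asymp\delta z^{-4}\qquad(w=0,\ \alpha\uparrow2)\ .
\eeq
In this limit $\Delta^*\to0$, so the normalised forces become half-Gaussian and $\theta=0$.
The exponent $4$ is therefore the value of $(4+2\theta)/(1+\theta)$.
The Marchenko--Pastur edge found in Ref.~\cite{MZ22} is $(1-\sqrt z)^2\asymp\delta z^2$, which is much larger than $1/\tau$.
The DMFE thus do contain a slow rate that is separated from the bulk.

\section{Location of the dynamical jamming line on the non-convex side}
\label{sec-nonconvex}

For $w<0$, Corollary~\ref{cor-exponents}(a) stops at $\eps$ of order $|w|^3$. We now show that gradient descent does jam on this scale.
The argument follows the overlap gap strategy~\cite{Ga21,HS25}.
Two copies of the dynamics can be placed at any distance from each other, but a certain distance is forbidden if both come close to the replica symmetric solution.

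Fix $w<0$ and a time $t$. We claim that
\beq
 A+a\gtrsim|w|^3\ .
 \label{eq-barrier}
\eeq
If $\eps\ge c_1|w|$, this follows from $A\ge\eps$.
Otherwise, for small $c_1$, Eq.~\eqref{eq-z0} gives $z_0\ge1+c|w|$.
Take the coupling of Proposition~\ref{prop-dmfe}(iii), with $h=\xi+y-w$ and $h'=\xi'+y'-w$, and consider the event
\[
 \mathcal E=\{|\xi-\xi'|\le w-\max(\xi,\xi')\}=\Big\{\frac{\xi+\xi'}2\le w-\frac32|\xi-\xi'|\Big\}\ .
\]
The variable $(\xi+\xi')/2$ has variance $1-d^2/4$ and is independent of $\xi-\xi'$.
Hence $\|(\xi-\xi')\ind_{\mathcal E}\|^2\ge d^2(z_0-Cd)$.
Since $y-y'=(h-h')-(\xi-\xi')$, on $\mathcal E$ we have
\[
 (y-y')^2\ge(\xi-\xi')^2-2|h|(w-\xi)_+-2|h'|(w-\xi')_+\ .
\]
Moreover $\ip{|h|}{(w-\xi)_+}\le\Delta/2+\rho a\lesssim A+a$, by Eq.~\eqref{eq-primal}. Taking expectations,
\[
 d^2\ge\|y-y'\|^2\ge d^2(1+c|w|-Cd)-C(A+a)\ .
\]
Choosing $d$ to be a small multiple of $|w|$ proves Eq.~\eqref{eq-barrier}.

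\begin{theorem}
\label{thm-nonconvex}
For every $w_0>0$ there are $c,C>0$ such that the following holds for $-w_0\le w<0$ and $|\eps|\le1/2$, with the limit $N\to\infty$ taken first.
If $\eps\ge C|w|^3$, the energy tends to zero exponentially, with $\tau\asymp\eps^{-4/3}$.
If $\eps\le c|w|^3$, the energy does not tend to zero, and
\[
 \lim_{t\to\infty}e(t)\asymp(|w|^3+|\eps|)^2\ .
\]
\end{theorem}

\begin{proof}
The first statement is Corollary~\ref{cor-exponents}(a).
Eq.~\eqref{eq-barrier} reads $2a+\eps\ge c_2|w|^3$, so $\eps\le c_2|w|^3/2$ implies $a\ge c_2|w|^3/4$ at all times.
We also have $a>-\eps$, because $A>0$. This gives the lower bound.
If all times were admissible, we would have $\lambda\gtrsim\sigma^4>0$ and hence $a\to0$, a contradiction.
So eventually $A<(K\sigma)^3$, and then $a\le(K\sigma)^3+\eps_-\lesssim|w|^3+|\eps|$.
\end{proof}

\section{Finite systems and the slow eigenvalue of the Hessian}
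\label{sec-finiteN}

Simulations such as those of Ref.~\cite{HI20} take the long-time limit at fixed $N$.
Eq.~\eqref{eq-tau} remains valid in this order of limits.

\begin{theorem}
\label{thm-finiteN}
For every $w_0>0$ there are $c,C,K'>0$ with the following property.
Fix $|w|\le w_0$ and $0<\eps\le1/2$ with $\eps\ge(K'w_-)^3$, and let $\lambda_*=\eps^{4/3}+w_+\eps$.
With probability tending to one as $N\to\infty$, the solution of Eq.~\eqref{eq-flow} converges to a configuration $X_\infty$ that satisfies all the constraints, and
\[
 \lambda_N=\lim_{t\to\infty}\Big(-\frac{\dot e}{2e}\Big)\quad\text{exists and satisfies}\quad c\lambda_*\le\lambda_N\le C\lambda_*\ .
\]
Moreover $\lambda_N$ is an eigenvalue of the Hessian $PF^\top DFP$.
Here $P$ is the projector orthogonal to $X_\infty$, and $D$ is the indicator of a contact set that occurs at arbitrarily late times.
\end{theorem}

\begin{proof}
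The idea is to find a nearby configuration that has some spare margin.
Let $X'$ solve Eq.~\eqref{eq-flow} with the same $F$ and the same initial condition, but with margin $w'=w+c_1\eps$.
We choose $c_1\le1$ so that $\eps'\ge\eps/2$.
For large $K'$, Theorem~\ref{thm-main}, with $w_0+1$ in place of $w_0$, applies to both flows at all times.
Since $\ip{f-f'}{h-h'}\le0$,
\[
 \partial_t\|X-X'\|^2\le2c_1\eps\ip{f'}{1}-(\nu+\nu')\|X-X'\|^2\ .
\]
We integrate up to a fixed time $T$ and let $N\to\infty$. By item 3 of Theorem~\ref{thm-main}, $\Omega(u)\lesssim\Omega(T)$ for $u\le T$.
So, with high probability,
\[
 \|X(T)-X'(T)\|^2\lesssim\eps\int_0^T\frac{\Omega'(u)}{\Omega'(T)}\,a'(u)\,\de u\ .
\]
By items 1 and 3, $\Omega'\asymp(A'^{1/3}+w'_+)^{3/2}A'^{-1/2}$ and $\Omega'a'\,\de u\asymp(A'^{1/3}+w'_+)^{1/2}A'^{-3/2}|\de A'|$.
The integral is therefore at most $C/[A'(T)^{1/3}+w'_+]$. As $A'\ge\eps/2$, we conclude that
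\beq
 \|X(T)-X'(T)\|\le d_*\equiv C_1\eps/\sqrt{\lambda_*}\ ,
\eeq
where $C_1$ depends neither on $T$ nor on $K'$.
Given a small $\vartheta>0$, which may depend on $\eps$, we choose $T$ such that with high probability $a(T),a'(T)<\vartheta$ and $\lambda(T)\lesssim\lambda_*$.

From now on all quantities refer to finite $N$.
We claim that $\lambda(t)\gtrsim\lambda_*$ at every $t\ge T$ for which $d=\|X(t)-X'(T)\|$ is at most $2d_*$.

Suppose first that $m\le m_0$, for a small constant $m_0$.
We use Gordon's inequality~\cite{Go88}, with $|\cdot|$ the Euclidean norm and $\mathbf g$ a standard Gaussian vector.
For deterministic closed sets $S$ of unit vectors in $\mathbb R^M$, it gives, with high probability,
\[
 \min_{u\in S}|F^\top u|\ge1-N^{-1/2}\,\EE\max_{u\in S}\mathbf g\cdot u-o(1)\ .
\]
Let $S$ consist of the non-negative unit vectors with $\sum_\mu u_\mu\le m_0\sqrt N$.
The subtracted term is then at most $bm_0+[\alpha\EE(g-b)_+^2]^{1/2}+o(1)$ for any $b>0$, and we can make it less than $1/4$.
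So $\|F^\top\hf\|\ge1/2$. By Eq.~\eqref{eq-decomp}, $\lambda\ge1/4-(w_0m_0+\vartheta)^2\gtrsim1$.

Suppose next that $m>m_0$.
From $FX'(T)\ge w'-f'(T)$ we get $\ip{F^\top\hf}{X'(T)-X}\ge c_1\eps m+a-\vartheta$.
Eq.~\eqref{eq-decomp} and $d\le2$ then give
\[
 \sqrt\lambda\,d\ge m\,(c_1\eps-w_-d^2/2)-2\vartheta\ .
\]
Here $w_-d^2\le4C_1^2w_-\eps^{2/3}\le4C_1^2\eps/K'$.
For large $K'$ and small $\vartheta$ we obtain $\sqrt\lambda\gtrsim\eps/d_*$, which proves the claim.

As long as the claim applies, the path length after $T$ is $\int|\de a|/\sqrt\lambda\lesssim\vartheta/\sqrt{\lambda_*}$.
For small $\vartheta$ this is less than $d_*$, so the claim applies forever.
Thus $X(t)$ converges, $a\to0$, and $\int_T^\infty|\nu|\,\de t\lesssim\vartheta/\lambda_*\le1$.
By Lemma~\ref{lem-det}, $\lambda(t)$ has a limit $\lambda_N\lesssim\lambda(T)$.

Finally, Eq.~\eqref{eq-lambdadot} shows that $\|DFv-\lambda\hf\|^2$ is integrable in time.
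There is therefore a sequence of times tending to infinity along which this quantity tends to zero, $D$ is constant, and $v$ converges.
We apply $PF^\top$ and use Eq.~\eqref{eq-decomp}.
The limit of $v$, which is non-zero, is then an eigenvector of $PF^\top DFP$ with eigenvalue $\lambda_N$.
\end{proof}

\section{Conclusions}
\label{sec-conclusion}

We have extracted the critical dynamics of the convex perceptron from its dynamical mean-field equations.
At a given margin, the single variable $A=\sqrt{2e}+\eps$ controls the relaxation rate, the contact deficit and the displacement, up to constant factors.
Isostatic scaling holds for $A\gg|w|^3$.
Below this scale the dynamics crosses over to hypostatic scaling if $w>0$, while for $w<0$ and $\eps\ll|w|^3$ it is arrested at positive energy.
Several questions remain open.
\begin{itemize}
\item For $w<0$, Theorem~\ref{thm-nonconvex} confines the dynamical transition to the window $c|w|^3\le\eps\le C|w|^3$. We have not shown that the transition is unique inside this window, and we have not computed its exponents. Lemma~\ref{lem-response} and the identities~\eqref{eq-primal} and~\eqref{eq-dual} remain valid there.
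\item On the line $w=0$, $\alpha>2$, our two-sided estimates stop at times of order $(\alpha-2)^{-2}$. The later relaxation requires a finer analysis.
\item Apart from the amplitude in Corollary~\ref{cor-exponents}(b), our results hold up to constants. We expect the ratios in Theorem~\ref{thm-main} to converge to scaling functions near the isostatic point, but we have not proved this.
\item The equations of Ref.~\cite{ABUZ18} also describe active and driven systems. The positivity of the memory kernel uses only the convexity of the potential and the instantaneous friction. The comparison principles of Sec.~\ref{sec-response} may therefore help in studying driven systems near jamming.
\end{itemize}

\end{document}
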